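# The Minimax Regret of Forests for the Contextual Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of competing with a forest in the stochastic contextual bandit problem. The forests have $s$ leaves in total, split on a fixed number $M$ of ordered variables, and use a bounded but unknown subset of the $K$ actions. No assumption is made on the distribution of contexts and rewards. Known bounds place the minimax regret between $\sqrt{(K+s)T}$ and $\sqrt{KsT}$. We show that, for long horizons, it is
$$\sqrt{(K+sK^{1-1/M})\,T}$$
up to logarithmic factors (and a factor $s^{o(1)}$ when $M=2$). The lower bound rests on a second moment method that remains valid under adaptive sampling. The same method gives two results on general policy classes. Classes with identical shattered sets and growth functions can have minimax regrets that differ by a factor of almost $\sqrt K$. The same gap can separate regret minimization from the identification of a good policy.

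## 1 Introduction

A service that displays advertisements or recommends offers often has a large catalogue, of which only a few items are worth using. It must learn from a stream of events which items to keep and whom to target with each. Trees and forests are common targeting rules, so it is useful to know how much exploration they require.

The feedback is partial, since an offer that is not shown produces no observation. Without side information this is the *multi-armed bandit* problem. It has been studied in terms of regret (Auer et al., 2002) and of sample complexity (Even-Dar et al., 2006; Bubeck et al., 2009). With side information it becomes the *contextual bandit problem*.

Let $\mathcal A$ be a set of $K\ge2$ actions. Let $D$ be an unknown distribution of a context $x$ and a reward vector $y\in[0,1]^{\mathcal A}$, and let $\mu$ be the law of $x$.

> **Algorithm 1: The contextual bandit problem.** For $t=1,\dots,T$:
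> 1. A pair $(x_t,y(t))$ is drawn independently from $D$.
> 2. The player sees $x_t$ and chooses an action $k_t$.
> 3. The player receives and observes $y_{k_t}(t)$.

The value of a possibly randomized policy $\pi$ is $V(\pi)=\mathbb E[y_{\pi(x)}]$. The *minimax regret* of a policy class $\Pi$ is
$$R_T(\Pi)=\inf_{\text{player}}\ \sup_D\ \sup_{\pi\in\Pi}\Big(TV(\pi)-\mathbb E\sum_{t=1}^Ty_{k_t}(t)\Big).$$
In the identification problem, the player explores freely for $T$ rounds and then outputs a policy $\hat\pi$. The *minimax error*, whose inverse function is the sample complexity, is
$$\epsilon_T(\Pi)=\inf_{\text{player}}\ \sup_D\ \sup_{\pi\in\Pi}\big(V(\pi)-\mathbb EV(\hat\pi)\big).$$
The player may use policies outside $\Pi$. Returning the policy of a uniformly random round shows that $\epsilon_T\le R_T/T$.

## 2 Our contribution

Féraud et al. (2016) proposed to learn a forest from bandit feedback. Their Bandit Forest algorithm tries all the actions in every node, and keeps them until the splitting variable has been selected. Its reference is a greedy forest, and its gap-dependent sample complexity contains the product of the number of actions and the number of leaves. They set aside the case where an action could be discarded everywhere before the splits are known. We ask how much such early elimination can save, against the best forest and without gaps.

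Contexts belong to $\mathbb R^M$. A tree uses splits of the form $x_i\le\theta$ and has an action in each leaf. A forest plays the action receiving the most votes, with ties broken in a fixed order. Let $\mathcal F(s,r)$ be the class of forests with at most $s$ leaves in total, carrying at most $r$ distinct actions. Let $\mathcal T(s,r)$ be the subclass of single trees.

Throughout, $M$ and $r\ge2$ are fixed. Constants and the powers of $\log T$ hidden by a tilde may depend on them. When $r=K$ nothing can be saved, because one tree already contains $s$ separate $K$-armed problems. For bounded $r$ we obtain the following rates.

| Reference | Minimax regret | Statement |
|---|---|---|
| one tree | $\sqrt{(K+s)T}$ | Theorem 1 |
| a forest | $\sqrt{(K+sK^{1-1/M})T}$ | Theorems 2 and 3 |

The second line is the main result. To our knowledge, it gives the first natural policy classes whose minimax regret has an intermediate exponent in $K$.

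**General policy classes.** The regret bound $\tilde O(\sqrt{KT\log|\Pi|})$ (Auer et al., 2002; Beygelzimer et al., 2011; Agarwal et al., 2014) is nearly optimal for the worst class of a given size (Agarwal et al., 2012). It gives $\tilde O(\sqrt{KsT})$ in both lines of the table. With full information, shattering determines the rate of each individual class up to logarithmic factors, both for regret and for identification. We show that this fails twice with bandit feedback:

- Shattered sets and growth functions do not determine the rate (Theorem 4).
- The sample complexity does not determine the regret (Theorem 5).

Brukhim et al. (2025) proved an impossibility result for a different question, the learnability of classes of reward functions.

**Structured rewards.** Earlier work restricts the rewards to be sparse (Erez et al., 2026) or models them by sums of trees (Deng et al., 2026). We restrict only the reference policy. The works closest to our algorithm are Lee et al. (2023) and Azizi et al. (2022). Lee et al. obtain regret $\tilde O(\sqrt{r^3(S+K)T})$ when $S$ contexts form $r$ groups with identical mean rewards. Azizi et al. greedily learn a small set of actions across tasks. We take from these works the idea of screening actions on a few contexts. Zhang (2026) uses local subroutines on time intervals for switching regret.

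**Techniques.** That testing can be cheaper than learning is known from Kearns and Ron (2000), Balcan et al. (2012) and Kong et al. (2020). The exponent $1-1/M$ is familiar from range searching (Lee and Wong, 1977). The second moment method for rank-one tensors is standard when the observations are fixed in advance (see Perry et al., 2020). Simchowitz et al. (2018) handle adaptive matrix queries by an induction on the queries. Our Lemma 4 instead uses an induction on the strength of the signal.

## 3 The decision tree

### 3.1 A gentle start

The following example is informal. Contexts are uniform on the unit square, and there are $K=10^4$ actions. One action beats a default action on a region spread over the square. This region is described by $1000$ evenly spaced thresholds on each variable.

A round-robin player gives each action a fraction $1/K$ of the contexts. With these, it must fit $2000$ parameters per action.

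A second player cuts the square into $100\times100$ boxes and gives one box to each action. Each action still receives a fraction $1/K$ of the contexts, but only $20$ thresholds cross its box. This player finds the useful action about a hundred times sooner. It then learns the whole region for that action alone.

Smaller boxes do not help, because the player must wait for contexts to fall in them. A box of side $\ell$ is crossed by about $s\ell$ thresholds and receives a fraction $\ell^M$ of the contexts. The balance is reached at $\ell^M=1/K$.

To treat arbitrary distributions, we use the following structure. We are given $L$ finite partitions $\mathcal P_1,\dots,\mathcal P_L$ of the context space and an integer $h\ge1$. Each cell $c$ has a family $\mathcal H_c$ of at most $e^h$ subsets, including $\emptyset$ and $c$.

A policy is **$(r,N)$-local** if it uses at most $r$ actions, and the region of each action is a disjoint union of at most $N$ sets $H\in\mathcal H_c$, taken from distinct cells.

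We put $\lambda=\lceil10\log_2T\rceil$ and $\delta=2^{-\lambda}$. The letter $C$ denotes a sufficiently large absolute integer.

### 3.2 Local evaluation

The player maintains a randomized policy $\sigma$. The advantage of action $k$ in cell $c$ is
$$A_k(c)=\max_{H\in\mathcal H_c}\mathbb E\big[(y_k-y_{\sigma(x)})\mathbf 1_{x\in H}\mid x\in c\big]\in[0,1].$$
For an accuracy $\gamma\in[2\delta,1]$, let $m=\lceil C(h+\lambda)/\gamma^2\rceil$.

> **Algorithm 2: Test$(k,c)$.**
> 1. For $m$ visits to $c$, play $\sigma$.
> 2. For $m$ more visits, run Exp4.P (Beygelzimer et al., 2011) with the two arms "play $k$" and "follow $\sigma$". The experts are the uniform expert and the rules "play $k$ exactly on $H$", for $H\in\mathcal H_c$.
> 3. Return $\hat A$, the second average reward minus the first, and $\bar\sigma$, the average of the $m$ policies used by Exp4.P.

**Lemma 1:** *With probability at least $1-4\delta$, we have $|\hat A-A_k(c)|\le\gamma/8$, and the value of $\bar\sigma$ conditioned on $c$ exceeds that of $\sigma$ by at least $A_k(c)-\gamma/8$. After any fixed number of visits, the expected reward lost relative to $\sigma$ is at most $\gamma m$.*

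### 3.3 Action selection

The next procedure tests each action in a few random cells. It then tests the winner in all frequent cells. Given $\phi\in(0,1]$, let $J=\lceil C\lambda/\phi\rceil$ and $n=8mJ(K+N)$.

> **Algorithm 3: Action Selection$(\sigma,\mathcal P,\gamma,\phi)$.** Each stage lasts $n$ rounds. Whenever no test is being run, play $\sigma$.
> 1. Call a cell of $\mathcal P$ *frequent* if it receives at least $n\phi/(4N)$ contexts.
> 2. Assign $J$ fresh contexts to each action $k$. For each one that falls in a frequent cell $c$, add Test$(k,c)$ to the queue of $c$.
> 3. Use the visits to each cell to run its queued tests in order. A completed test *passes* if $\hat A\ge3\gamma/4$. Let $\hat k$ be an action with the most passes.
> 4. Run Test$(\hat k,c)$ in every frequent cell.
>
> Return the policy $\sigma'$ obtained from $\sigma$ by using $\bar\sigma$ in each cell whose stage 4 test completed with $\hat A\ge3\gamma/8$.

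**Lemma 2:** *The expected reward lost relative to $\sigma$ is at most $\gamma n$, even if the horizon interrupts the procedure. If $4n\le T$, then with probability $1-O(T\delta)$:*

1. *$V(\sigma')\ge V(\sigma)$.*
2. *If some action has advantage at least $\gamma$ in each of a collection of at most $N$ cells of $\mathcal P$, of total mass at least $\phi$, then $V(\sigma')\ge V(\sigma)+\gamma\phi/64$.*

### 3.4 Analysis of a decision tree

> **Algorithm 4: Local Bandit.** Start from any policy $\sigma$. In phase $i=1,2,\dots$, put $\epsilon=2^{-i}$ and $\eta=\epsilon/(4rL\lambda)$, and repeat $512rL^2\lambda^2$ times:
> 1. Draw $\ell\in\{1,\dots,L\}$ and $j\in\{0,\dots,\lambda-1\}$ uniformly. Put $\gamma=\max(2^{-j},\eta)$.
> 2. Run Action Selection$(\sigma,\mathcal P_\ell,\gamma,\eta/\gamma)$. Then play $\sigma$ until this repetition has lasted $n_\eta=256C^2(K+N)h\lambda^2/\eta^2$ rounds.
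> 3. Replace $\sigma$ by $\sigma'$.

**Lemma 3:** *The expected regret of Local Bandit against any $(r,N)$-local policy is*
$$O\big(r^{3/2}L^2\log^3T\,\sqrt{(K+N)hT}\big).$$

After the variables are replaced by their ranks in a sample, each leaf of a tree is a union of a few dyadic boxes. This gives the rate for trees.

**Theorem 1:** *For $T\ge\max(K,s)$,*
$$\Omega\big(\sqrt{(K+s)T}\big)\le T\epsilon_T(\mathcal T(s,r))\le R_T(\mathcal T(s,r))\le\tilde O\big(\sqrt{(K+s)T}\big).$$

## 4 The forest

A vote of trees with $s$ leaves in total can create on the order of $s^M$ boxes. Treating the forest as one large tree is therefore expensive. We instead partition the space into $O(K)$ dyadic boxes, on each of which the forest reduces to a forest with $\tilde O(1+sK^{-1/M})$ splits. This partition depends on the unknown forest, but Local Bandit does not need to know it.

**Theorem 2:** *For all $K$, $s$ and $T\ge2$,*
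$$R_T(\mathcal F(s,r))=\tilde O\Big(\sqrt{(K+sK^{1-1/M})T}\Big).$$

For the lower bound, we must exclude every other way of distributing the contexts among the actions, including those that depend on past rewards.

Let $M\ge2$ and $[v]=\{1,\dots,v\}$. Let $g=(g_1,\dots,g_M)$, with $g_i:[v]\to\{-1,1\}$, consist of $Mv$ independent uniform signs. Put
$$f_g(x)=\prod_{i=1}^Mg_i(x_i),\qquad x\in[v]^M.$$

A *$(B,\tau)$-rule* is a randomized procedure that adaptively chooses points of $[v]^M$ and observes a fresh random sign at each chosen point. It makes at most $B$ observations in total, and at most $\tau$ at any one point. Under $P_0$ the signs are fair. Under $P_1$, $g$ is drawn once, and a sign observed at $x$ has mean $\Delta f_g(x)$. Define
$$\omega(w)=\begin{cases}\log_2^4(2+w)&\text{if }M\ge3,\\ 8^{\sqrt{\log_2(2+w)}}&\text{if }M=2.\end{cases}$$

**Lemma 4:** *Let $w=(B/\tau)^{1/M}$ and $\Delta\in[0,1]$, and suppose that*
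$$B\Delta^2\le\frac{w}{200\,\omega(w)}.$$
*Then every event $\mathcal E$ determined by the randomness and observations of a $(B,\tau)$-rule satisfies $P_1(\mathcal E)\le e\sqrt{P_0(\mathcal E)}$.*

Here $w$ is the side of the largest cube that the rule can sample at full rate. Lemma 4 says that no adaptive rule detects the signal much sooner than it could learn the $Mw$ signs of that cube. A vote of trees can profit from $f_g$, which gives the lower bound.

**Theorem 3:** *For $M\ge2$ and $T\ge\max(K,s^{M+1})$,*
$$R_T(\mathcal F(s,r))\ge T\epsilon_T(\mathcal F(s,r))=\Omega\left(\sqrt{\Big(K+\frac{sK^{1-1/M}}{\omega(s)}\Big)T}\right).$$

For $M=1$, the matching lower bound is that of Theorem 1.

**Remark 1:** These results concern statistical cost. For forests, Exp4.P enumerates the reduced forests, so the algorithm does not run in polynomial time.

**Remark 2:** We do not determine the dependence on a growing $r$, or the rate for horizons below $s^{M+1}$.

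## 5 Two separations

For a class of Natarajan dimension $d\le T$, the standard bounds place both $R_T$ and $T\epsilon_T$ between $\sqrt{dT}$ and $\sqrt{KdT}$, up to logarithmic factors. One might hope to close this gap by looking more finely at the shattered sets, or by counting the behaviors of the class on each set of contexts. The next theorem shows that this information is insufficient.

**Theorem 4:** *Fix $M\ge3$. For all large $K$, there are two classes $\Pi_1,\Pi_2$, on the same finite context set and with the same $K$ actions, such that:*

1. *They have the same Natarajan-shattered sets, and the same number of restrictions to every set of contexts.*
2. *For $T\ge(2MK)^{M+1}$,*
$$T\epsilon_T(\Pi_1)\le R_T(\Pi_1)=\tilde O(\sqrt{KT}),\qquad R_T(\Pi_2)\ge T\epsilon_T(\Pi_2)=\Omega\Big(\frac{K^{1-1/(2M)}\sqrt T}{\log^2K}\Big).$$

For trees and forests, identification and regret minimization have the same rate. This supports the use of sample complexity by Féraud et al., but it does not hold for all classes.

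**Theorem 5:** *Fix $M\ge3$. For every large prime $q$, there is a class $\Pi$ with $K=q+1$ actions such that, for $T\ge q^{M+3}$,*
$$T\epsilon_T(\Pi)=O\big(\sqrt{KT\log K}\big),\qquad R_T(\Pi)=\Omega\Big(\frac{K^{1-1/M}\sqrt T}{\log^2K}\Big).$$

For any $\alpha>0$, taking $M$ large makes both gaps exceed $K^{1/2-\alpha}$, at horizons polynomial in $K$. The exponent $1/2$ cannot be exceeded.

## 6 Conclusion

When a few actions suffice, the others can be discarded long before the splits have been learned. For forests on $M$ variables, the best possible saving in sample complexity is essentially a factor $K^{1/M}$, until the cost of trying each action dominates. The analysis also shows that, with bandit feedback:

- competing with a vote of trees can be polynomially harder than competing with one tree of the same size;
- shattered sets and growth functions do not determine the minimax rate;
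- finding a good policy can be polynomially easier than earning its reward while learning.

## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
- M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. FOCS, 2012.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
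- N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. COLT, 2025.
- S. Bubeck, R. Munos, G. Stoltz. Pure exploration in multi-armed bandits problems. ALT, 2009.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput., 1965.
- R. Deng, B. Chakraborty, R. Chen, Y. S. Tan. BFTS: Thompson sampling with Bayesian additive regression trees. arXiv:2602.07767, 2026.
- L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
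- R. Féraud, R. Allesiardo, T. Urvoy, F. Clérot. Random forest for the contextual bandit problem. AISTATS, 2016.
- M. Kearns, D. Ron. Testing problems with sublearning sample complexity. J. Comput. Syst. Sci., 2000.
- W. Kong, E. Brunskill, G. Valiant. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.
- D. T. Lee, C. K. Wong. Worst-case analysis for region and partial region searches in multidimensional binary search trees and balanced quad trees. Acta Informatica, 1977.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Perry, A. Wein, A. Bandeira. Statistical limits of spiked tensor models. Ann. Inst. H. Poincaré Probab. Statist., 2020.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
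- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## 7 Appendix

### 7.1 Notations

| Notation | Description |
|---|---|
| $K$, $M$, $T$ | numbers of actions, variables and rounds |
| $s$, $r$ | numbers of leaves and distinct actions of the reference |
| $L$, $N$, $h$ | number of partitions, cells per action, local log-size |
| $\sigma$, $A_k(c)$ | current policy, advantage of $k$ in $c$ |
| $\gamma$, $\phi$ | advantage and mass sought by Action Selection |
| $B$, $\tau$, $\Delta$ | total budget, budget per point, signal strength |

We use the following Chernoff bounds for a binomial variable $Z$. If $\mathbb EZ\le z$, then $\mathbb P(Z\ge2z)\le e^{-z/3}$. If $\mathbb EZ\ge z$, then $\mathbb P(Z\le z/2)\le e^{-z/8}$.

### 7.2 Lemma 1

*Proof.* We use the following guarantee of Beygelzimer et al. (2011). Consider two arms, $m$ rounds, and $E$ experts including the uniform one, with $\ln(E/\delta)\le m/2$. With probability at least $1-\delta$, the total reward of Exp4.P is at least that of the best expert minus $6\sqrt{2m\ln(E/\delta)}$. Here $E\le e^h+1$, so this regret is at most $\gamma m/32$ for large $C$.

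Let $v_0$ and $\bar v$ be the values of $\sigma$ and $\bar\sigma$ conditioned on $c$, and put $v^*=v_0+A_k(c)$. Exp4.P plays mixtures of its experts, and the uniform expert is a mixture of the rules for $\emptyset$ and $c$. Hence $\bar v\le v^*$.

By the Hoeffding–Azuma inequality, each of the following holds with probability at least $1-\delta$:

- The first average reward is within $\gamma/32$ of $v_0$.
- The second average reward is within $\gamma/32$ of $\bar v$.
- During step 2, the average reward of an expert of value $v^*$ is within $\gamma/32$ of $v^*$.

On these events and the regret event, the second average lies in $[v^*-2\gamma/32,\ v^*+\gamma/32]$. Thus $|\hat A-A_k(c)|\le3\gamma/32$ and $\bar v\ge v^*-3\gamma/32$.

For the last claim, apply the guarantee to the sequence in which all rewards after the given number of visits are replaced by zero. Comparison with the expert $\emptyset$ bounds the expected loss by $\gamma m/32+\delta m\le\gamma m$. ∎

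### 7.3 Lemma 2

*Proof.* Condition on the history before a stage and on the sequence of cells visited during it. Each test of that stage then receives a fixed number of independent draws from $D$ conditioned on its cell, so Lemma 1 applies. There are at most $KJ+4N/\phi\le(K+N)J$ tests. The expected loss is therefore at most $(K+N)J\gamma m\le\gamma n$.

Now suppose $4n\le T$. Below we apply Lemma 1 and the Chernoff bounds $O(T)$ times, always with $z\ge C\lambda/32$. Their total failure probability is $O(T\delta)$.

*Frequent cells.* Every cell of mass at least $\phi/(2N)$ is frequent, by the lower Chernoff bound. Conversely, put $j=\lceil n\phi/(4N)\rceil\ge C\lambda$. A cell of mass below $\phi/(32N)$ is frequent with probability at most
$$\Big(\frac{en\mu(c)}j\Big)^j\le\frac{en\mu(c)}j\,2^{1-j}.$$
The sum of these probabilities is at most $T\delta$. We may therefore assume that every frequent cell has mass at least $\phi/(32N)$.

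*Completion.* The queue of a frequent cell has binomial length, with mean at most $z=(K+N)J\mu(c)$. Its length is thus at most $2z$, and its tests need at most $4mz=n\mu(c)/2$ visits. The cell receives at least this many visits in each of stages 3 and 4. Hence all tests are completed, and we may assume that they satisfy Lemma 1.

*No loss.* If the policy is changed in $c$, then $A_{\hat k}(c)\ge\gamma/4$. Its conditional value therefore increases by at least $\gamma/8$. This proves claim 1.

*Progress.* Let $G_k$ and $G'_k$ be the unions of the frequent cells with $A_k(c)\ge\gamma$ and $A_k(c)\ge\gamma/2$, respectively. A test of $k$ passes if its cell lies in $G_k$, and only if its cell lies in $G'_k$.

Let $k^*$ be the action of claim 2. Among its cells, those of mass below $\phi/(2N)$ have total mass at most $\phi/2$. Hence $\mu(G_{k^*})\ge\phi/2$, and $k^*$ obtains more than $J\phi/4$ passes. Every action with $\mu(G'_k)\le\phi/8$ obtains fewer than $J\phi/4$ passes. It follows that $\mu(G'_{\hat k})>\phi/8$.

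The policy is changed on all of $G'_{\hat k}$, so its value increases by at least $(\phi/8)(\gamma/8)$. ∎

### 7.4 Lemma 3

*Proof.* Since $\gamma\phi=\eta$ and $\gamma\ge\eta$,
$$4n\le\frac{256C^2(K+N)h\lambda^2}{\gamma\eta}\le n_\eta.$$
Each call thus fits in its repetition, and its expected loss relative to $\sigma$ is at most $\eta n_\eta$. Phase $i$ lasts $W4^i$ rounds, where
$$W=\Theta\big(r^3L^4\lambda^6(K+N)h\big).$$
If $T<4W$, the trivial regret bound $T$ suffices. Assume otherwise, and fix an $(r,N)$-local policy $\pi$.

Consider a phase that ends before the horizon. There $n_\eta\le T$, so $\eta\ge2^{1-\lambda}$. Suppose $V(\pi)-V(\sigma)>\epsilon$. Decompose this difference according to the action of $\pi$, and then according to the partition containing each cell. This gives an action $k$, an index $\ell$, and a collection $G$ of at most $N$ cells of $\mathcal P_\ell$, such that
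$$\sum_{c\in G}\mu(c)A_k(c)>\frac\epsilon{rL}.$$
Cells with $A_k(c)<\epsilon/(2rL)$ contribute at most $\epsilon/(2rL)$. Round the other advantages down to powers of two. This loses at most a factor two and produces at most $\lambda$ values, all larger than $\eta$. For one such value $\gamma=2^{-j}$, the cells of $G$ with $A_k(c)\ge\gamma$ have total mass at least $\eta/\gamma$.

Call this pair $(\ell,j)$ *good*. If $V(\pi)-V(\sigma)\le\epsilon$, call an arbitrary pair good. Each repetition draws a good pair with conditional probability at least $1/(L\lambda)$. Except with probability $\delta$, the phase therefore contains at least $256rL\lambda=64\epsilon/\eta$ good draws.

By Lemma 2, the value of $\sigma$ never decreases, and each good draw increases it by at least $\eta/64$ as long as the gap exceeds $\epsilon$. A phase starting with gap at most $2\epsilon$ thus ends with gap at most $\epsilon$. The initial gap is at most $1$. By induction, the gap is at most $2^{1-i}$ throughout phase $i$, including the last, unfinished phase. The total failure probability is $O(T^2\delta)=O(1/T)$.

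Including the losses of the tests, phase $i$ contributes at most $3\cdot2^{-i}W4^i$ to the regret. The last phase $i^*$ satisfies $W4^{i^*-1}\le T$. The expected regret is therefore at most $12\sqrt{WT}+O(1)$. ∎

### 7.5 Theorem 1

*Proof. Discretization.* This step also applies to forests. Record the contexts of the first $T_0=\lceil\sqrt{sT}\rceil$ rounds. In a fixed reference, replace each threshold $\theta$ by the largest recorded value of its variable that is at most $\theta$, or by $-\infty$ if there is none.

The split changes on a fresh context only if the fresh value is the strict maximum of those among the $T_0+1$ values that are at most $\theta$. By exchangeability, this has probability at most $1/(T_0+1)$. The initial rounds and the rounding together cost
$$T_0+\frac{sT}{T_0+1}=O(\sqrt{sT}).$$
Rounded splits depend only on the number of recorded values strictly below $x_i$. We may therefore assume that each variable takes values in $\{0,\dots,2^\kappa-1\}$, with $\kappa=O(\log T)$. Choosing one dyadic level for each variable gives $L=(\kappa+1)^M$ partitions into dyadic boxes.

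*Upper bound.* An interval is a disjoint union of at most $2\kappa$ dyadic intervals. With $\mathcal H_c=\{\emptyset,c\}$ and $h=1$, every tree of $\mathcal T(s,r)$ is thus $(r,s(2\kappa)^M)$-local. Apply Lemma 3.

*Lower bound.* The class contains the constant policies, whose minimax error is $\Omega(\sqrt{K/T})$ for $T\ge K$ (Bubeck et al., 2009). It also contains every labeling of $s$ points by two actions. The minimax error of binary classification on $s$ points is $\Omega(\sqrt{s/T})$ for $T\ge s$, even with full information (Devroye et al., 1996, Chapter 14). ∎

### 7.6 Theorem 2

*Proof.* Assume $K,s\le T$, since otherwise the bound is trivial. Discretize as above, and put $b=\lceil\kappa sK^{-1/M}\rceil$.

Fix a forest. A split *cuts* an interval of its variable if it is not constant there. For each variable, recursively bisect every dyadic interval cut by more than $b$ splits, counted with multiplicity.

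A split cuts at most one interval per level, so at most $s/b$ intervals are bisected per level. The process ends with at most $1+\kappa s/b\le1+K^{1/M}$ intervals per variable. Their products partition the space into at most $N=2^MK$ dyadic boxes.

On one such box, resolve all the splits that are constant. At most $Mb$ splits remain. The trees that still contain a split have at most $3Mb$ nodes in total. In prefix order, they form a word of length at most $3Mb$ over an alphabet of size $M2^\kappa+K$. The votes of the other trees are described by at most $r$ pairs, each consisting of an action and a count at most $s$.

Let $\mathcal H_c$ contain $\emptyset$, $c$, and every region of $c$ on which a forest with such a description plays a given action. These families do not depend on the reference, and we can take $h=O((Mb+r)\log T)$. Every forest of the class is $(r,N)$-local, and
$$(K+N)h=O\big((K+sK^{1-1/M})\log^2T\big).$$
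Lemma 3 concludes the proof. ∎

### 7.7 Lemma 4

*Proof.* Fix the rule. Let $x^{(j)}$ be its $j$-th point and $z_j$ the sign observed there. For a function $a:[v]^M\to[0,1]$, put
$$\Lambda_a=\mathbb E_g\prod_j\big(1+a(x^{(j)})f_g(x^{(j)})z_j\big).$$
For each $g$, the product is a martingale under $P_0$, stopped at a bounded time. Hence $\mathbb E_0\Lambda_a=1$. Define the nondecreasing function
$$\Phi(\alpha)=\ln\ \sup_{0\le a\le\min(1,\alpha)}\mathbb E_0\Lambda_a^2.$$
For $a\equiv\Delta$, $\Lambda_a$ is the density of $P_1$ with respect to $P_0$. By the Cauchy–Schwarz inequality, it suffices to prove $\Phi(\Delta)\le2$.

*Step 1: squaring doubles the signal.* Let $g'$ be an independent copy of $g$, and let $u=gg'$ coordinatewise. Then $g$ and $u$ are independent and uniform, and $f_{g'}=f_gf_u$. Define
$$a_u(x)=\frac{2a(x)}{1+a(x)^2}\,\mathbf 1_{f_u(x)=1}\le\min(1,2a(x)).$$
Checking the two values of $f_u(x)$ gives, for $z=\pm1$,
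$$(1+af_gz)(1+af_{g'}z)=(1+a^2f_u)(1+a_uf_gz).$$
Multiply over the observations, average over $g$ and $u$, and use $0\le1+a^2f_u\le e^{a^2f_u}$. This gives
$$\mathbb E_0\Lambda_a^2\le\mathbb E\big[\Lambda_{a_u}e^X\big],\qquad X=\sum_ja(x^{(j)})^2f_u(x^{(j)}).\tag{1}$$
Here and below, $\mathbb E$ and $\mathbb P$ refer to the product of $P_0$ and the law of $u$. Under this measure the chosen points are independent of $u$, however adaptive the rule is.

If $a\le\alpha$, then $|X|\le B\alpha^2$. As $\mathbb E\Lambda_{a_u}=1$, we obtain
$$\Phi(\alpha)\le B\alpha^2.\tag{2}$$

*Step 2: the moments of $X$.* Let $\theta\in(0,1]$ and $\beta=\theta w/(8e)$. Suppose $a\le\alpha$ and $B\alpha^2\le\beta$.

Given the chosen points, $X=\sum_x\nu_xf_u(x)$, where $0\le\nu_x\le\tau\alpha^2$ and $\sum_x\nu_x\le B\alpha^2$. The $f_u(x)$ are distinct monomials of degree $M$ in independent signs. Thus $X$ is conditionally centered, with variance
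$$\sum_x\nu_x^2\le\tau B\alpha^4\le\beta^2w^{-M}.$$
Bonami's inequality states that a polynomial $Y$ of degree at most $M$ in independent uniform signs satisfies $\|Y\|_p\le(p-1)^{M/2}\|Y\|_2$ for real $p\ge2$ (O'Donnell, 2014, Theorem 9.21). Apply it conditionally on the chosen points. Together with $|X|\le\beta$ and $M\ge2$, it gives
$$\|X\|_p\le\beta\min(1,p/w)^{M/2}\le\beta p/w.$$
Expanding the exponential and using $j^j/j!\le e^j$, we get
$$\mathbb Ee^{4X}\le\sum_{j\ge0}(4e\beta/w)^j\le2.\tag{3}$$
Markov's inequality gives, for $p\ge2$,
$$\mathbb P\big(X>e\beta(p/w)^{M/2}\big)\le e^{-p}.\tag{4}$$

*Step 3: a recursion.* Let $d\ge\max(1,\Phi(2\alpha))$ and $\rho=e\beta(2d/w)^{M/2}$. For each $u$, the function $a_u$ is admissible in the definition of $\Phi(2\alpha)$. Hence $\|\Lambda_{a_u}\|_2\le e^{d/2}$.

Split (1) according to whether $X\le\rho$. Hölder's inequality, (3), and (4) with $p=2d$ give
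$$\begin{aligned}\mathbb E_0\Lambda_a^2&\le e^\rho+\|\Lambda_{a_u}\|_2\,\|e^X\|_4\,\mathbb P(X>\rho)^{1/4}\\&\le e^\rho+e^{d/2}\,2^{1/4}\,e^{-d/2}\le e^{\rho+1}.\end{aligned}$$
Therefore, whenever $B\alpha^2\le\beta$ and $d\ge\max(1,\Phi(2\alpha))$,
$$\Phi(\alpha)\le1+\frac{\theta w}8\Big(\frac{2d}w\Big)^{M/2}.\tag{5}$$

*Step 4: iteration.* Choose the parameters as follows:

- If $M\ge3$, take $\theta=1$ and $I=\lceil\log_{3/2}\log_2(2+w)\rceil$.
- If $M=2$, take $I=\lceil\sqrt{\log_2(2+w)}\rceil$ and $\theta=2^{-I}$.

In both cases $4^I/\theta\le8\omega(w)$. Since $64e<200$, the hypothesis implies $B(2^I\Delta)^2\le\beta$.

Put $\xi_0=1/2$ and $\xi_{i+1}=(\theta/2)\xi_i^{M/2}$. We claim that, for $0\le i\le I$,
$$\Phi(2^{I-i}\Delta)\le\max(2,\,w\xi_i/2).$$
For $i=0$ this follows from (2). Suppose it holds for some $i<I$. If $w\xi_i/2\le2$, it holds for $i+1$ because $\Phi$ is nondecreasing. Otherwise, (5) with $d=w\xi_i/2$ gives
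$$\Phi(2^{I-i-1}\Delta)\le1+w\xi_{i+1}/4\le\max(2,\,w\xi_{i+1}/2).$$

For $M\ge3$ we have $\xi_I\le2^{-(3/2)^I}$, and for $M=2$ we have $\xi_I\le2^{-I^2}$. In both cases $\xi_I\le1/(2+w)$, so $\Phi(\Delta)\le2$. ∎

### 7.8 Theorem 3

*Proof.* If $K>s^M$, or if $K$ or $s$ is below a constant depending on $M$, then $sK^{1-1/M}=O(K+s)$ and Theorem 1 suffices. Exclude these cases. Theorem 1 also supplies the term $\sqrt{KT}$, so only the second term remains.

Let $v=\lfloor s/(2M)\rfloor$, and let the contexts be uniform on $[v]^M$. Number the actions $0,\dots,K-1$. For a large constant $C_M$, which we may assume to be at most $K$, put
$$B=\frac{C_MT}K,\qquad\tau=\frac{2T}{v^M},\qquad w=v\Big(\frac{C_M}{2K}\Big)^{1/M},\qquad\Delta^2=\frac w{200B\,\omega(s)}.$$
We have $w=(B/\tau)^{1/M}\le s$ and $wK\le s^{M+1}\le T$. Thus $\Delta\le1$, and the hypothesis of Lemma 4 holds.

*The instances.* In the null instance, all rewards are independent Bernoulli variables of mean $1/2$. Fix a player. Let $N_k$ be its number of plays of $k$, and let $k_{T+1}$ be the action of its output on a fresh context. By averaging, some $k\ne0$ satisfies
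$$\mathbb E_0N_k/T+P_0(k_{T+1}=k)\le\frac2{K-1}\le\frac4K.$$
In the alternative, draw $g$ and give this action the mean $(1+\Delta f_g(x))/2$.

*The reference.* For $i=1,\dots,M$, take a tree with $v$ leaves that votes for $k$ when $g_i(x_i)=1$, and for $0$ otherwise. Add $M-1$ constant trees voting for $0$. This forest $\pi_g$ has at most $s$ leaves and two actions. It plays $k$ exactly when all the $g_i(x_i)$ equal $1$, in which case $f_g(x)=1$. Hence
$$\mathbb E_gV(\pi_g)=\frac12+\frac\Delta2\,2^{-M}.$$

*The player.* Let $\mathcal E$ be the event that $N_k>B$, or some context occurs more than $\tau$ times, or $k_{T+1}=k$. Since $T/v^M\ge s$, the Markov and Chernoff inequalities give
$$P_0(\mathcal E)\le\frac4{C_M}+\frac4K+s^Me^{-s/3}.$$

The player defines a $(B,\tau)$-rule. The rule simulates the contexts and the other actions, and obtains each reward of $k$ as $(1+z)/2$, where $z$ is an observed sign. It stops just before a budget would be exceeded. The event $\mathcal E$ is determined by this run.

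For $C_M$, $K$ and $s$ large enough, Lemma 4 gives $P_1(\mathcal E)\le2^{-M-1}$. Only action $k$ can have a mean above $1/2$, so
$$\mathbb E_1V(\hat\pi)\le\frac12+\frac\Delta2\,2^{-M-1}.$$
For some $g$, the expected error is therefore at least
$$2^{-M-2}\Delta=\Omega\left(\sqrt{\frac{sK^{1-1/M}}{\omega(s)\,T}}\right).\qquad∎$$

### 7.9 Theorem 4

*Proof.* Take the context set $[K]^M$, the actions $0,\dots,K-1$, and $d=MK+1$. Given $\psi:[K]^M\to\mathbb R^d$, consider the policies

"play $k$ if $\langle\theta,\psi(x)\rangle>0$, and $0$ otherwise",

where $k\ne0$ and $\theta$ is orthogonal to no $\psi(x)$. We make two choices of $\psi$.

For $\Pi_1$, assign distinct real numbers $u(x)$ to the contexts, and put $\psi(x)=(1,u(x),\dots,u(x)^{d-1})$. Any $d$ of these vectors are linearly independent.

For $\Pi_2$, start from $(1,e_{x_1},\dots,e_{x_M})$, where $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. Its inner product with $(1-M,g_1,\dots,g_M)$ is $1$ if all the $g_i(x_i)$ equal $1$, and at most $-1$ otherwise. Perturb the vectors so that any $d$ of them are linearly independent. A sufficiently small perturbation preserves these finitely many signs and keeps the first coordinates positive.

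Cover (1965) proved that $m$ vectors in general position in $\mathbb R^d$ have exactly
$$F(m)=2\sum_{i=0}^{d-1}\binom{m-1}i$$
homogeneous linear dichotomies. The all-negative dichotomy is realized in both classes. Each class therefore has exactly $1+(K-1)(F(m)-1)$ restrictions to any $m\ge1$ contexts.

A set is Natarajan-shattered if each of its contexts can be given two actions so that the class realizes every combination. Our policies use only one nonzero action. On a shattered set of size $m\ge2$, all the pairs must therefore equal $\{0,k\}$ for one common $k$. In either class, a set is thus shattered exactly when $F(m)=2^m$, that is, when $m\le d$. This proves claim 1.

A nonzero polynomial of degree below $d$ changes sign at most $d-1$ times. Hence $\Pi_1$ is contained in $\mathcal T(d,2)$ for the single variable $u$, and Theorem 1 gives its upper bound. The class $\Pi_2$ contains every reference $\pi_g$ of Section 7.8 for $s=2MK$ and $v=K$. That proof gives its lower bound. ∎

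### 7.10 Theorem 5

*Proof.* The contexts are the polynomials $x$ of degree at most $M$ over $\mathbb F_q$, with coefficients $x_0,\dots,x_M$. The actions are the elements of $\mathbb F_q$ and a default action $*$.

For $k,j\in\mathbb F_q$, define the *segment* $U_{k,j}=\{x:x(k)=j\}$. A policy of $\Pi$ chooses $k$, $j$ and sets $S_1,\dots,S_M\subseteq\mathbb F_q$. It plays $k$ if $x\in U_{k,j}$ and $x_i\in S_i$ for all $i\ge1$, and plays $*$ otherwise. Thus $\log|\Pi|=O(q)$.

*Identification.* Use half of the rounds to form the empirical distribution $\hat\mu$ of the contexts. By Hoeffding's inequality, except with probability $O(1/T)$,
$$|\hat\mu(U\setminus\{x\})-\mu(U\setminus\{x\})|\le1/q$$
for all $q^{M+2}$ pairs consisting of a segment $U$ and a context $x\in U$.

In each remaining round, use one of three rules with equal probability:

- Play $*$.
- Play a uniform element of $\mathbb F_q$.
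- Draw $x'\sim\hat\mu$. If $x-x'$ is nonzero and has a root, play a uniform root. Otherwise play $*$.

A nonzero difference has at most $M$ roots. For $x\in U=U_{k,j}$, the probability of playing $k$ therefore satisfies
$$p(k\mid x)\ge\frac1{3q}+\frac{\hat\mu(U\setminus\{x\})}{3M}\ge\frac{\mu(U\setminus\{x\})}{3M}.$$
Let $x_U$ be a context of largest mass in $U$. Every other $x\in U$ has $\mu(U\setminus\{x\})\ge\mu(U)/2$. It follows that
$$\sum_{x\in U\setminus\{x_U\}}\frac{\mu(x)}{p(k\mid x)}\le6M.$$

Estimate $V(\pi)$ by the average of $y_{k_t}(t)\mathbf 1_{k_t=\pi(x_t)}/p(k_t\mid x_t)$, and return a maximizer. These estimates are unbiased, and their terms are at most $3q$. Split each estimate in two parts:

- The contribution of the pair $(x_U,k)$ has second moment at most $3q$ per round. Over all policies, there are at most $q^2$ nonzero statistics of this kind.
- The remainder has second moment at most $6M+3$ per round. There are at most $|\Pi|$ statistics of this kind.

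Bernstein's inequality and a union bound show that the expected largest estimation error is
$$O\Big(\sqrt{\frac{q\log q}T}+\sqrt{\frac qT}+\frac{q^2}T\Big)=O\Big(\sqrt{\frac{q\log q}T}\Big).$$
The error of the returned policy is at most twice the largest estimation error.

*Regret.* Let the contexts be uniform, and put
$$B=\frac T{q^3},\qquad\tau=\frac{2T}{q^{M+1}},\qquad w=\Big(\frac{q^{M-2}}2\Big)^{1/M},\qquad\Delta^2=\frac w{200B\,\omega(q)}\le1.$$
In the null instance, rewards are independent Bernoulli variables, with mean $1/2+\Delta/4$ for $*$ and $1/2$ for the other actions. The class contains the constant policy $*$, so each play of another action costs $\Delta/4$.

Let $\alpha>0$ be a small constant depending on $M$. If the null regret exceeds $\alpha\Delta T/(4q)$, it is already $\Omega(\Delta T/q)$. Otherwise, the expected number of plays of actions other than $*$ is at most $\alpha T/q$. Each such play belongs to exactly one of the $q^2$ pairs $(k,j)$. For some pair, the number $N_{k,j}$ of plays of $k$ on $U_{k,j}$ thus has null expectation at most $\alpha B$.

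The coefficients $(x_1,\dots,x_M)$ identify this segment with $[q]^M$. In the alternative, draw $g$ and give $k$ the mean $(1+\Delta f_g)/2$ on the segment. Over $T$ rounds, the policy with $S_i=\{g_i=1\}$ gains $2^{-M}\Delta T/(4q)$ in expectation relative to $*$.

Let $\mathcal E$ be the event that $N_{k,j}>B$ or some context occurs more than $\tau$ times. For large $q$,
$$P_0(\mathcal E)\le\alpha+q^{M+1}e^{-q^2/3}\le2\alpha.$$
Applying Lemma 4 as in Section 7.8 gives $P_1(\mathcal E)\le e\sqrt{2\alpha}$.

The number $Z$ of visits to the segment is binomial, with $\mathbb EZ^2\le4(T/q)^2$. Since $N_{k,j}\le B+Z\mathbf 1_{\mathcal E}$, the player's expected gain relative to $*$ is at most
$$\frac\Delta4\,\mathbb E_1N_{k,j}\le\frac{\Delta T}{4q}\Big(q^{-2}+2\sqrt{P_1(\mathcal E)}\Big).$$
For small $\alpha$ and large $q$, this is at most half the gain of the reference.

In either case, some instance has regret
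$$\Omega\Big(\frac{\Delta T}q\Big)=\Omega\Big(\frac{q^{1-1/M}\sqrt T}{\log^2q}\Big).\qquad∎$$
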